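\documentclass[12pt,a4paper]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[top=2cm, bottom=2cm, left=2cm, right=2cm]{geometry}

\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{theorem}[prop]{Theorem}
\theoremstyle{definition}
\newtheorem{defu}[prop]{Definition}
\newtheorem{rem}[prop]{Remark}

\begin{document}
\title{A proof by symmetry of the comparability probabilities for first order stochastic dominance and the monotone likelihood ratio order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fried proved that two independent uniform points of the $n$-probability simplex, $n\geq 1$, are comparable with probability $\frac{2}{n+1}$ under first order stochastic dominance and with probability $\frac{2}{(n+1)!}$ under the monotone likelihood ratio order. We give a self-contained proof of both formulas that uses no induction and computes no integral. Almost surely, exactly one rotation of the coordinates makes the second point dominate the first stochastically, and exactly one permutation makes it dominate in likelihood ratio.
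\end{abstract}

\section{Introduction}

Monotonicity theorems for partially observable Markov decision processes rest on comparing probability vectors, usually by first order stochastic dominance or by the monotone likelihood ratio (MLR) order; see \cite{Kri}. Neither order is total in general. Fried \cite{Fri} showed that, for $n\geq 1$, two independent uniform points of the $n$-probability simplex are comparable with probability $\frac{2}{n+1}$ in the first order and $\frac{2}{(n+1)!}$ in the second. For each order, that proof finds the volume of the set of points above a fixed point by induction on the dimension, and then integrates this volume over the simplex. Along the way it uses the Catalan numbers, an integration formula for polynomials and an interpolation identity.

A shorter route to the first formula is due to Cunden, Czartowski, Gramegna and de Oliveira Junior \cite[Theorem 5 and Section 5.1]{CCGO}, who treat every absolutely continuous, permutation symmetric distribution on the simplex. They view the difference of the two points as the steps of a random bridge and invoke Sparre Andersen's theorem \cite{And} that the number of positive partial sums of such a bridge is uniformly distributed. For the second formula we know of no earlier proof other than Fried's.

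Here both formulas come from one observation: $n+1$ and $(n+1)!$ count rearrangements of the coordinates, exactly one of which puts a random pair in order. The main saving is for the MLR order, where the entire calculation is replaced by sorting $n+1$ ratios. That distinct exchangeable variables take all orders with equal probability is folklore, but we have not seen it applied to this problem. For stochastic dominance we use the same partial sums as \cite{CCGO}, and a one-line telescoping identity takes the place of Sparre Andersen's theorem. The device behind that identity, rotating a sequence to its smallest partial sum, is the classical cycle lemma of Dvoretzky and Motzkin \cite{DM} and Spitzer \cite{Spi}, and we claim no credit for it. No result from these papers is assumed below. In particular, Fried's volume formulas for a fixed point are neither needed nor reproved.

We first fix the notation and isolate the counting step that the two proofs share.

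\section{Preliminaries}

Throughout, $n\geq 1$ is an integer and $u>0$ is a real number.

\begin{defu}
The \textbf{$n$-probability simplex of size $u$} is
$$\Delta^{n,u}=\{(x_0,\ldots,x_n)\in[0,\infty)^{n+1}\;|\;x_0+\cdots+x_n=u\}.$$
For a point $x\in\Delta^{n,u}$ and a permutation $\pi$ of $\{0,\ldots,n\}$, put $\pi x=(x_{\pi(0)},\ldots,x_{\pi(n)})$.
\end{defu}

The letters $X$ and $Y$ denote independent random points, each uniformly distributed on $\Delta^{n,u}$. (Independence is implicit in \cite{Fri}.) We use two facts about them.

\begin{enumerate}
\item[(a)] For every permutation $\pi$, the pair $(\pi X,\pi Y)$ has the same distribution as $(X,Y)$, because $x\mapsto\pi x$ is an isometry of the simplex onto itself.
\item[(b)] A linear function that is not constant on $\Delta^{n,u}$ takes any prescribed value at a uniform point with probability $0$, because its level sets in the simplex have dimension less than $n$.
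\end{enumerate}

\begin{lem}\label{lem:count}
Let $\preceq$ be a (Borel) partial order on $\Delta^{n,u}$ and let $G$ be a set of permutations of $\{0,\ldots,n\}$. Suppose that, almost surely, exactly one $\pi\in G$ satisfies $\pi X\preceq\pi Y$. Then
$$P[X\preceq Y\textnormal{ or }Y\preceq X]=\frac{2}{|G|}.$$
\end{lem}

\begin{proof}
By the hypothesis and (a),
$$1=\sum_{\pi\in G}P[\pi X\preceq\pi Y]=|G|\,P[X\preceq Y].$$
Interchanging $X$ and $Y$ gives $P[Y\preceq X]=1/|G|$ as well. The two events occur together only when $X=Y$, which has probability $0$.
\end{proof}

\section{First order stochastic dominance}

\begin{defu}
For $x,y\in\Delta^{n,u}$, the relation $x\leq_s y$ (\textbf{first order stochastic dominance}) means that
$$\sum_{i=j}^n x_i\leq\sum_{i=j}^n y_i,\qquad 0\leq j\leq n.$$
\end{defu}

For $0\leq k\leq n$, let $\rho_k$ be the rotation $i\mapsto i+k$ modulo $n+1$, so that
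$$\rho_kx=(x_k,\ldots,x_n,x_0,\ldots,x_{k-1}).$$
The next lemma, a form of the cycle lemma, identifies the rotations that put a pair in order.

\begin{lem}\label{lem:rot}
Let $x,y\in\Delta^{n,u}$ and put $t_k=\sum_{i=k}^n(y_i-x_i)$ for $0\leq k\leq n$. Then $\rho_kx\leq_s\rho_ky$ if and only if $t_k=\min\{t_0,\ldots,t_n\}$.
\end{lem}

\begin{proof}
Read subscripts modulo $n+1$. Since $t_0=u-u=0$, the identity $y_i-x_i=t_i-t_{i+1}$ holds for every $i$, including $i=n$. Hence the tail sums of $\rho_ky-\rho_kx$ telescope:
$$\sum_{i=j}^n(y_{i+k}-x_{i+k})=t_{j+k}-t_k,\qquad 0\leq j\leq n.$$
They are all nonnegative precisely when $t_k$ is minimal.
\end{proof}

\begin{theorem}\label{thm:s}
Let $n\geq1$ and let $X,Y$ be independent and uniform on $\Delta^{n,u}$. Then
$$P[X\leq_s Y\textnormal{ or }Y\leq_s X]=\frac{2}{n+1}.$$
\end{theorem}

\begin{proof}
Form $t_0,\ldots,t_n$ from the pair $(X,Y)$. For $0\leq j<k\leq n$, a tie $t_j=t_k$ means that
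$$Y_j+\cdots+Y_{k-1}=X_j+\cdots+X_{k-1}.$$
The left side contains $Y_j$ and omits $Y_n$, so it is not constant on the simplex. Conditioning on $X$ and applying (b), we see that a tie has probability $0$. Thus, almost surely, exactly one $t_k$ is minimal, and by Lemma \ref{lem:rot} exactly one of the $n+1$ rotations satisfies $\rho_kX\leq_s\rho_kY$. Now apply Lemma \ref{lem:count}.
\end{proof}

\section{Monotone likelihood ratio}

\begin{defu}
For $x,y\in\Delta^{n,u}$, the relation $x\leq_r y$ (the \textbf{MLR order}) means that
$$y_ix_j\leq x_iy_j,\qquad 0\leq i<j\leq n.$$
\end{defu}

When all coordinates of $x$ are positive, division by $x_ix_j$ shows that
\begin{equation}\label{eq:ratio}
x\leq_r y\iff\frac{y_0}{x_0}\leq\frac{y_1}{x_1}\leq\cdots\leq\frac{y_n}{x_n}.
\end{equation}

\begin{theorem}\label{thm:r}
Let $n\geq1$ and let $X,Y$ be independent and uniform on $\Delta^{n,u}$. Then
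$$P[X\leq_r Y\textnormal{ or }Y\leq_r X]=\frac{2}{(n+1)!}.$$
\end{theorem}

\begin{proof}
Almost surely every $X_i$ is positive, so we may put $R_i=Y_i/X_i$. Given $X$ and $i\neq j$, the difference $R_i-R_j$ is a linear function of $Y$ that takes both signs on the simplex. By (b), the ratios $R_0,\ldots,R_n$ are therefore almost surely distinct. By (\ref{eq:ratio}),
$$\pi X\leq_r\pi Y\iff R_{\pi(0)}\leq\cdots\leq R_{\pi(n)},$$
and exactly one of the $(n+1)!$ permutations sorts $n+1$ distinct numbers. Now apply Lemma~\ref{lem:count}.
\end{proof}

\begin{rem}
Theorems \ref{thm:s} and \ref{thm:r} remain true, without independence or uniformity, whenever $(X,Y)$ has a joint density on $\Delta^{n,u}\times\Delta^{n,u}$ and satisfies (a). Indeed, the pairs discarded above form a set of volume zero, so they still have probability $0$, and the sum in Lemma \ref{lem:count} can be formed for $(X,Y)$ and for $(Y,X)$ separately. This recovers \cite[Theorem 5]{CCGO} and gives its analogue for the MLR order.
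\end{rem}

\end{document}
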